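# A Short Proof of Model-Robustness for Linear Fixed-Effects Models in Longitudinal Cluster Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

This article gives a short proof of the main theorem of Lee and Li (2026), the central limit theorem for linear fixed-effects estimators in randomized and quasi-experimental longitudinal cluster trials. Given only a cluster's treatment sequence and enrollment counts, its covariate-adjusted outcomes have an additive mean, whatever covariate coefficient is used. The true treatment effects therefore solve the population score equations by substitution. This handles every design and every treatment effect structure at once. One clause of the original theorem is false as printed: the constant-effect estimator need not converge to the overlap-weighted average of the period effects. We find its exact limit, and we prove the clause under the balance condition that the original argument uses implicitly.

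**Keywords:** cluster randomized trials; fixed effects; model robustness; overlap weights; stepped-wedge designs

## 1 Introduction

### 1.1 Fixed-effects models in longitudinal cluster trials

A longitudinal cluster trial (CT) follows groups of individuals over several periods and assigns each group a sequence of treatment conditions. The sequence is drawn at random in a cluster randomized trial (CRT) and chosen by other means in a cluster quasi-experimental trial (CQT). The usual layouts are the stepped-wedge (SW), parallel-with-baseline (PB) and crossover (CXO) designs.

A fixed-effects analysis regresses the outcome on period indicators, treatment indicators, baseline covariates and one intercept per cluster. Theorem 1 of Lee and Li (2026), henceforth LL, says that the treatment coefficients are asymptotically normal around marginal causal effects, and that the sandwich variance is valid. The covariate terms, the correlation structure and the error distribution may all be misspecified.

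### 1.2 Case-by-case versus unified proofs

LL adapt the argument that Wang, Wang and Li (2024) gave for mixed models in SW-CRTs. They center the treatment score, expand it over the source population, and cancel the period, covariate and untreated-outcome terms in turn. Their Appendices C and D contain eleven derivations, for different combinations of design and estimand. We know of no other proof of their theorem.

Several earlier results are close. Wooldridge (2005) gave conditions under which fixed-effects estimators recover an average slope despite slope heterogeneity. Athey and Imbens (2022) studied two-way fixed effects under random adoption dates. Arkhangelsky et al. (2021, equation 2.16) found the period weights of that estimator for general randomized sequences, with one observation per unit and period. Lee, Turner and Kenny (2024, Theorem 1) computed the SW weights for mixed models with equal cluster-period sizes. These results do not treat random enrollment together with individual-level covariates and estimated variance components.

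This article makes three contributions. First, we replace the separate derivations by one conditional mean identity and one substitution. The argument never refers to a particular design. Second, the same identity gives the limit of the constant-effect estimator under period-specific effects. This extends the formula of Arkhangelsky et al. and reduces LL's overlap-weight claim to a covariance calculation. Third, we show where LL's statements need correction. The only limit theory we use is the law of large numbers, the i.i.d. central limit theorem and Slutsky's theorem.

## 2 Notation and Assumptions

There are $m$ independent, identically distributed clusters and $J$ periods. We suppress the cluster index. A cluster has a source population of bounded size $N\ge1$, and individual $k$ has baseline covariates $X_k$. Let $S_{jk}$ indicate that individual $k$ is enrolled in period $j$. Put $S=(S_{jk})$, $N_j=\sum_kS_{jk}$ and $\mathbf n=(N_1,\dots,N_J)$.

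The sequence $Z$ determines the treatment indicators $D=(D_1,\dots,D_J)^\top$. In the standard designs, $Z$ is uniform on the values below.

| Design | Values of $Z$ | $D_j=1$ when |
|---|---|---|
| SW | $2,\dots,J$ | $j\ge Z$ |
| PB | $0,2$ | $Z=2$ and $j\ge2$ |
| CXO | $1,2$ | $j-Z$ is even |

As in LL, outcomes and potential outcomes are linked by
$$Y_{jk}=Y_{jk}(0)+D_j\{Y_{jk}(Z)-Y_{jk}(0)\}.$$
Let $\ddot Y_{jk}(0)$ be $Y_{jk}(0)$ minus the average untreated potential outcome over the cluster's enrolled observations. LL's assumptions are the following.

**A1.** (*Super-population sampling*) The complete cluster data are i.i.d. with finite second moments. Given $N$, every individual's vector of potential outcomes and covariates has the same law.

**A2.** (*Non-informative enrollment*) The vector $\mathbf n$ is independent of $N$. Given $N$, the array $S$ is independent of the sequence, covariates and potential outcomes.

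**A3.** (*Randomization*) $Z$ is independent of $N$, $S$, the covariates and the potential outcomes, taken jointly.

**A4.** (*Mean independence*) We have $E[\ddot Y_{jk}(0)\mid Z,N,S]=E[\ddot Y_{jk}(0)\mid S]$ and $E[Y_{jk}(z)-Y_{jk}(0)\mid Z,N]=E[Y_{jk}(z)-Y_{jk}(0)]$.

In a CQT we read A1 and A4 as LL's own proof does (their Appendix C.4.1). Individuals are alike within each sequence, and the mean trend in A4 depends on $S$ only through the enrollment counts. Precisely, we use
$$E[X_k\mid Z,N]\ \text{does not depend on }k, \tag{1}$$
$$E[\ddot Y_{jk}(0)\mid Z,N,S]=f_j(\mathbf n)\ \text{for some functions }f_j. \tag{2}$$
Appendix C shows that the theorem fails if either reading is dropped. Neither is assumed in a CRT.

## 3 Treatment effect estimands

Define $\tau(z)\in\mathbb R^J$ by
$$\tau_j(z)=D_j(z)\,E[Y_{j1}(z)-Y_{j1}(0)].$$
If period $j$ is the $d$-th treated period of sequence $z$, then by A1 this is LL's cluster-average effect $\Delta_j(d)$.

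A *treatment effect structure* groups the treated cells $(j,z)$ into classes that share an effect.

- The *constant* structure has a single class.
- The *duration-specific* structure has one class for each $d$.
- The *period-specific* structure has one class for each $j$.
- The *saturated* structure has one class for each pair $(j,d)$.

Let $H(z)$ be the matrix whose $(j,c)$ entry indicates that cell $(j,z)$ belongs to class $c$. The structure is *true*, with vector of effects $\Delta$, when
$$\tau(Z)=H(Z)\Delta. \tag{3}$$

For the constant structure, $H=D$. Under a true period-specific structure, $\tau_j(Z)=D_j\Delta_j$. With $p_j=E[D_j]$ and $\lambda_j=p_j(1-p_j)$, the period-average treatment effect for the overlap population is
$$\Delta^{\text{P-ATO}}=\frac{\sum_j\lambda_j\Delta_j}{\sum_j\lambda_j}.$$

## 4 Asymptotic properties of the linear fixed-effects estimator

List a cluster's enrolled observations by period. Let $\mathbf Y$ be their outcomes, $\mathbf X$ their covariate matrix, and $B$ the matrix of their $J$ period indicators. Then $B$ is a function of $\mathbf n$, and $B\mathbf 1=\mathbf 1$, where $\mathbf 1$ is a vector of ones of the appropriate length. The working model is
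$$\mathbf Y\sim N(Q\beta+\alpha\mathbf 1,\ \Sigma),\qquad Q\beta=B\beta_0+BH\beta_Z+\mathbf X\beta_X. \tag{4}$$
Here $\alpha$ is the cluster intercept, $\beta_{01}=0$, and $\Sigma=\sigma^2I+\kappa^2BB^\top$ is positive definite. Let $\eta$ collect the variance parameters that are estimated, and put $\theta=(\beta,\eta)$. Least squares is the case $\Sigma=I$.

Minimizing $(r-\alpha\mathbf 1)^\top\Sigma^{-1}(r-\alpha\mathbf 1)$ over $\alpha$ gives $r^\top Pr$, where
$$P=\Sigma^{-1}-\frac{\Sigma^{-1}\mathbf 1\mathbf 1^\top\Sigma^{-1}}{\mathbf 1^\top\Sigma^{-1}\mathbf 1}. \tag{5}$$
Thus $P$ depends only on $(\mathbf n,\eta)$, is positive semidefinite, and has the constant vectors as its null space. With $r=\mathbf Y-Q\beta$, the profiled log-likelihood has the form $-\frac12\{c(\mathbf n,\eta)+r^\top Pr\}$.

The within-transformed likelihood used by LL has the same form (compare Kiefer, 1980). Indeed, if $C$ is the centering matrix, then $P=CPC$ and $(C\Sigma C)P=C$, so $P$ inverts $C\Sigma C$ on centered vectors. Let $\psi(\theta)$ be the score of either likelihood. Its $\beta$ block is
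$$\psi_\beta(\theta)=Q^\top P(\mathbf Y-Q\beta). \tag{6}$$

The estimator $\hat\theta$ solves $\sum_i\psi_i(\theta)=0$ in a compact set $\Theta$. LL's regularity conditions are:

- **R1.** $E\psi(\theta)$ has a single zero $\theta^*$ in $\Theta$, and it is an interior point.
- **R2.** On $\Theta$, $\psi$ and its first two derivatives are bounded by a square-integrable function of the data.
- **R3.** $A=E\dot\psi(\theta^*)$ is invertible, where $\dot\psi$ is the Jacobian.

Put $V=A^{-1}E[\psi\psi^\top(\theta^*)]A^{-\top}$. The sandwich estimator $\hat V$ replaces expectations by sample means and $\theta^*$ by $\hat\theta$. Write $V_Z$ and $\hat V_Z$ for the $\beta_Z$ blocks. From now on, $P$ is evaluated at $\eta^*$.

**Lemma 1.** *Under R1–R3:*

*(a) $m^{1/2}(\hat\theta-\theta^*)\xrightarrow{d}N(0,V)$ and $\hat V\xrightarrow{P}V$;*

*(b) $G=E[Q^\top PQ]$ is positive definite.*

It remains to identify $\beta_Z^*$. Write $u\equiv v$ when $u-v$ is a possibly random multiple of $\mathbf 1$, so that $Pu=Pv$. LL allow three alternative hypotheses:

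- **(i)** A1–A3 hold.
- **(ii)** A1, A2 and A4 hold, read as in (1) and (2).
- **(iii)** The mean model is correct, in the usual sense of strict exogeneity and with the causal effects as treatment coefficients. That is, for some fixed $\mu$ and $b^\circ$,
$$E[\mathbf Y\mid Z,\mathbf n,\mathbf X]\equiv B\{\mu+\tau(Z)\}+\mathbf Xb^\circ. \tag{7}$$

The key step is that, under (i) or (ii), the misspecification disappears once we stop conditioning on the covariates.

**Lemma 2.** *Assume (i), or (ii), or (iii) together with A2 and (1). Then $\mathbf n$ is independent of $Z$, and there is a fixed $\mu\in\mathbb R^J$ such that, for every fixed $b$,*
$$E[\mathbf Y-\mathbf Xb\mid Z,\mathbf n]\equiv B\{\mu+\tau(Z)\}. \tag{8}$$

Enrollment and the working covariance then enter the period and treatment equations only through the $J\times J$ matrix $K=E[B^\top PB]$.

**Theorem 1.** *Assume R1–R3 and one of (i), (ii), (iii).*

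*(I) If the fitted structure is true, so that (3) holds, then $m^{1/2}(\hat\beta_Z-\Delta)\xrightarrow{d}N(0,V_Z)$ and $\hat V_Z\xrightarrow{P}V_Z$. When $V_Z$ is nonsingular, as studentization presupposes,*
$$\hat V_Z^{-1/2}m^{1/2}(\hat\beta_Z-\Delta)\xrightarrow{d}N(0,I).$$

*(II) Suppose the constant structure is fitted and the period-specific structure is true. In case (iii), assume also A2 and (1). Then the conclusions of (I) hold with $\Delta$ replaced by*
$$\Delta^\omega=\frac{\sum_j\omega_j\Delta_j}{\sum_j\omega_j},\qquad \omega_j=\operatorname{Cov}\{D_j,(KD)_j\}. \tag{9}$$

*(III) In the setting of (II), suppose that the off-diagonal entries of $K$ are equal. Then $\Delta^\omega=\Delta^{\text{P-ATO}}$ in the SW design, the PB design, and the CXO design with $J$ even. The condition on $K$ holds whenever $(N_1,\dots,N_J)$ is exchangeable, and in particular when each cluster enrolls the same number in every period.*

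The proofs are in Appendices A and B. Part (I) contains LL's clauses (a), (b), (d) and the first half of (c), under each of their three hypotheses. As LL note, the period-specific model is not identifiable in a CXO, and the regularity conditions exclude that fit.

The second half of LL's clause (c) says that the constant-effect estimator is centered at $\Delta^{\text{P-ATO}}$. If the fitted constant model is itself correct, this is part (I). Otherwise, in the setting of part (II), it holds exactly when $\Delta^\omega=\Delta^{\text{P-ATO}}$. LL's derivations of it treat the periods' weights as equal (their Appendices C.8, D.1.3 and D.1.6) and take $J$ even in a CXO. Part (III) proves the claim in that balanced setting. The next section shows that it can fail outside it.

## 5 Beyond balanced designs and the identity link

Since $\Sigma B=B\operatorname{diag}(\sigma^2+\kappa^2N_j)$, we have $B^\top\Sigma^{-1}B=\operatorname{diag}(w)$ with $w_j=N_j/(\sigma^2+\kappa^2N_j)$. Substituting $\mathbf 1=B\mathbf 1$ in (5) gives
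$$K=E\Big[\operatorname{diag}(w)-\frac{ww^\top}{\sum_lw_l}\Big]. \tag{10}$$

Examples 1 and 2 are randomized, have no covariates, and use least squares. The size $N$ and the enrollment are deterministic. Untreated outcomes are independent standard normal variables, and treatment adds $\Delta_j$ in period $j$. Then A1–A3 hold. The score is linear with a nonsingular Gram matrix, so R1–R3 hold on a large ball.

**Example 1** (*Unequal cluster-period sizes*). In a PB design, $K\mathbf 1=0$ gives $\omega_j=\frac14\sum_{l\ge2}K_{jl}=-\frac14K_{j1}$ for $j\ge2$. Take $J=3$, $N=2$ and $\mathbf n=(1,1,2)$. By (10),
$$\Delta^\omega=\frac{\Delta_2+2\Delta_3}{3},\qquad\text{whereas}\qquad \Delta^{\text{P-ATO}}=\frac{\Delta_2+\Delta_3}{2}.$$
For $(\Delta_2,\Delta_3)=(-5,4)$, the estimator converges to $1$ and the P-ATO is $-1/2$.

**Example 2** (*An odd number of crossover periods*). Take a CXO with $J=3$ and $\mathbf n=(1,1,1)$. Then $K=I-\mathbf 1\mathbf 1^\top/3$ and $\operatorname{Cov}(D_j,D_l)=(-1)^{j+l}/4$. Hence $\Delta^\omega=(\Delta_1+2\Delta_2+\Delta_3)/4$, while the P-ATO is the simple average.

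LL state a second theorem, for g-computation after a log-link fit. We do not reprove it, and it too needs a restriction.

**Example 3** (*The log link*). Take a randomized two-period CXO with one individual per cluster, enrolled in both periods. Let $Y_{j1}(0)=2j\pm1$ with independent fair signs, and let treatment add $2$. The effect is then constant.

Fit a Poisson regression with cluster, period and treatment terms. Its profiled score is that of a two-parameter logistic regression with bounded data, so the problem is regular. The score equations match the margins and the diagonal sum of the $2\times2$ sequence-by-period table of outcome totals. They therefore match all four cells.

With $\hat\rho=e^{\hat\beta_Z}$, the cross ratio of that table gives $\hat\rho^2\to(4\cdot6)/(4\cdot2)=3$. The untreated and treated sample means satisfy $\bar Y_{\rm u}\to3$ and $\bar Y_{\rm t}\to5$. LL's estimator averages the fitted treatment contrast over clusters and periods, so it equals
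$$\tfrac12(\hat\rho-1)(\bar Y_{\rm u}+\bar Y_{\rm t}/\hat\rho)\ \longrightarrow\ 1+2/\sqrt3\ne2.$$

## 6 Discussion

The linear fixed-effects estimator is robust because its period and treatment equations see only the conditional mean (8). That mean lies in the working model whenever the treatment effect structure is true. The limits of the covariate coefficients and variance components never have to be computed.

The proofs of (I) and (II) apply unchanged to any finite family of treatment sequences, any allocation probabilities, and any working covariance determined by $(\mathbf n,\eta)$. For instance, one may weight each observation by $1/N_j$, as Lee and Li (2024) do for two-period PB trials. If no cluster-period is empty, this gives $w_j=1$ in (10). The P-ATO is then recovered in the designs of part (III), however unequal the sizes are.

Like LL's theorem, these results concern $m\to\infty$ with $J$ fixed. They give no guarantee for trials with few clusters.

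## Appendix A. Proofs of the lemmas

### A.1 Proof of Lemma 1

(a) This argument is classical (Jennrich, 1969; van der Vaart, 1998, Chapter 5), and we include it for completeness. A bar denotes the average over clusters.

Let $h$ be any of $\psi$, $\dot\psi$ and $\psi\psi^\top$. By R2, $h$ is continuous on the compact set $\Theta$ and has an integrable bound. Its modulus of continuity $M_\varepsilon=\sup_{\|\theta-\theta'\|\le\varepsilon}\|h(\theta)-h(\theta')\|$ therefore satisfies $EM_\varepsilon\to0$ as $\varepsilon\to0$, by dominated convergence. In particular, $Eh$ is continuous. Apply the law of large numbers to $M_\varepsilon$ and to $h$ on a finite $\varepsilon$-net. This gives $\limsup_m\sup_\Theta\|\bar h-Eh\|\le2EM_\varepsilon$ almost surely, so $\bar h\to Eh$ uniformly.

Every limit point of $\hat\theta$ is thus a zero of $E\psi$, and R1 gives $\hat\theta\to\theta^*$. Since $\theta^*$ is interior, for large $m$ we have
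$$0=\bar\psi(\theta^*)+A_m(\hat\theta-\theta^*),\qquad A_m=\int_0^1\bar{\dot\psi}\{\theta^*+t(\hat\theta-\theta^*)\}\,dt\to A.$$
The central limit theorem for $\bar\psi(\theta^*)$, R3 and Slutsky's theorem give the normal limit. Uniform convergence of the averages of $\dot\psi$ and $\psi\psi^\top$ gives $\hat V\to V$.

(b) If $v^\top Gv=0$, then $Qv\equiv0$ almost surely. Shifting $\beta$ by $tv$ then leaves the likelihood, and hence $\psi$, unchanged. For small $t$, the point $(\beta^*+tv,\eta^*)$ is a zero of $E\psi$ in $\Theta$. So R1 forces $v=0$. $\square$

### A.2 Proof of Lemma 2

By A2, the law of $\mathbf n$ given $(Z,N)$ is its law given $N$, which is its marginal law. So $\mathbf n$ is independent of $(Z,N)$.

Also by A2, given $(Z,N,S)$, the entry of $\mathbf Y-\mathbf Xb$ for individual $k$ in period $j$ has mean
$$g_{jk}=E[Y_{jk}(0)\mid Z,N]+D_jE[Y_{jk}(Z)-Y_{jk}(0)\mid Z,N]-b^\top E[X_k\mid Z,N].$$
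If $g_{jk}=g_j(Z,N)$ does not depend on $k$, it follows that $E[\mathbf Y-\mathbf Xb\mid Z,\mathbf n]=B\,E[g\mid Z]$.

*Case (i).* A3 removes $Z$ from the conditioning, and A1 then removes the dependence on $k$. Since $N$ is independent of $Z$,
$$E[g_j\mid Z]=EY_{j1}(0)+\tau_j(Z)-b^\top EX_1.$$
This gives (8) with $\mu_j=EY_{j1}(0)$.

*Case (ii).* By A2 and (2),
$$E[Y_{jk}(0)-Y_{11}(0)\mid Z,N]=E[\ddot Y_{jk}(0)-\ddot Y_{11}(0)\mid Z,N,S]=f_j(\mathbf n)-f_1(\mathbf n).$$
Taking expectations given $(Z,N)$ shows that the left side is the constant $\mu_j=E[f_j(\mathbf n)-f_1(\mathbf n)]$. By A4 and (1),
$$g_{jk}=\mu_j+\tau_j(Z)+E[Y_{11}(0)-b^\top X_1\mid Z,N].$$
The last term depends on neither $j$ nor $k$, which gives (8).

*Case (iii).* By A2 and (1), the rows of $E[\mathbf X\mid Z,\mathbf n]$ are identical. Subtract $\mathbf Xb$ from (7) and take expectations given $(Z,\mathbf n)$. $\square$

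## Appendix B. Proof of Theorem 1

By Lemma 1(a) and Slutsky's theorem, it suffices to identify $\beta_Z^*$.

For period-specific and saturated SW fits, LL discard period $J$. Deleting those rows preserves (7) and (8) and leaves $B$ and $P$ functions of $\mathbf n$, so the argument covers these fits too. A cluster without observations contributes zero throughout. Since $PB\mathbf 1=0$, any proposed $\beta_0$ can be shifted by a constant to satisfy $\beta_{01}=0$.

### B.1 A true treatment effect structure

Under (iii), equations (3), (6) and (7) give $0=E\psi_\beta(\theta^*)=G(\beta^\circ-\beta^*)$, where $\beta^\circ=(\mu,\Delta,b^\circ)$. Lemma 1(b) yields $\beta_Z^*=\Delta$.

Now suppose Lemma 2 applies. Fix $\beta_X=\beta_X^*$ and $\eta=\eta^*$, and put
$$e=\mu+\tau(Z)-\beta_0-H\beta_Z.$$
By (8), $E[B^\top P(\mathbf Y-Q\beta)\mid Z,\mathbf n]=B^\top PB\,e$. The matrix $B^\top PB$ depends only on $\mathbf n$, while $e$ and $H$ depend only on $Z$. By independence, the period and treatment components of $E\psi=0$ read
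$$K\,E[e]=0,\qquad E[H^\top Ke]=0. \tag{11}$$
The first coordinate of the first equation is redundant, because $\mathbf 1^\top K=0$.

The remaining equations form a linear system in $(\beta_0,\beta_Z)$ whose matrix is a principal block of $G$. By Lemma 1(b), its only solution is $(\beta_0^*,\beta_Z^*)$. Under (3), the choice $\beta_0=\mu$, $\beta_Z=\Delta$ gives $e=0$ and so solves (11). Hence $\beta_Z^*=\Delta$, which proves (I).

### B.2 A constant fit to period-specific effects

Here $H=D$ and $\tau_j=D_j\Delta_j$. Try $\beta_Z=\delta$ and $\beta_{0j}=\mu_j+p_j(\Delta_j-\delta)$, which centers the treatment indicator as in Wang, Wang and Li (2024). Then $e_j=(D_j-p_j)(\Delta_j-\delta)$, so
$$E[e]=0,\qquad E[D^\top Ke]=\sum_j\omega_j(\Delta_j-\delta).$$
Moreover,
$$\sum_j\omega_j=E[(D-p)^\top K(D-p)]=v^\top Gv>0,$$
where $v$ has period, treatment and covariate components $(-p,1,0)$. Thus $\delta=\Delta^\omega$ solves (11), which proves (II).

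### B.3 Overlap weights

If $\mathbf n$ is exchangeable, then (10) shows that the off-diagonal entries of $K$ are equal. Whenever they are equal, $K\mathbf 1=0$ makes $K$ a multiple of $JI-\mathbf 1\mathbf 1^\top$. The multiple is nonzero because $\sum_j\omega_j>0$.

Let $T=\sum_lD_l$ be the number of treated periods. If $\lambda_j=0$, then $\omega_j=0$. Otherwise,
$$\omega_j\propto J\lambda_j-\operatorname{Cov}(D_j,T)=\lambda_j(J-t_j),\qquad t_j=E[T\mid D_j=1]-E[T\mid D_j=0].$$
It remains to check that $t_j$ does not depend on $j$.

- In the PB design, $t_j=J-1$.
- In the CXO design with $J$ even, $T=J/2$ is constant, so $t_j=0$.
- In the SW design, $T$ is uniform on $\{1,\dots,J-1\}$, and $D_j=1$ exactly when $T>J-j$. So $t_j=\frac{2J-j}{2}-\frac{J-j+1}{2}=\frac{J-1}{2}$.

In each case $\omega_j\propto\lambda_j$, which proves (III). $\square$

## Appendix C. Why the conventions are needed

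This appendix is not used in the proof. All fits are by least squares, and $U_k$ and $\epsilon_{jk}$ are independent standard normal variables, independent of $Z$. The first two examples are two-period PB trials in which treatment has no effect.

**Reading (1).** Let $N=2$ and enroll only individual $j$ in period $j$. Put $Y_{jk}(0)=U_k+\epsilon_{jk}$ and $X_k=U_k+(-1)^k(2D_2-1)$. The two individuals have the same law given $N$, and A2, A4 and (2) hold. However,
$$Y_{22}-Y_{11}=2-4D_2+(X_2-X_1)+\epsilon_{22}-\epsilon_{11},$$
so $\hat\beta_Z\to-4$.

**Reading (2).** Use no covariates. Let $N=1+D_2$, enroll only individual $N$ in both periods, and put $Y_{jk}(0)=jN+\epsilon_{jk}$. Then A1 and A2 hold. The array $S$ determines $N$ and $Z$, so the first equation of A4 holds trivially. The change in outcome has mean $1+D_2$ given $Z$, so $\hat\beta_Z\to1$.

**The proviso in (II).** A correct period-specific mean model alone does not give the P-ATO, even when each cluster has constant size.

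Without A2, take an SW design with $J=4$ and sizes $2,1,1$ in sequences $2,3,4$. This acts like unit sizes with allocation probabilities $(\frac12,\frac14,\frac14)$. Formula (9) gives the limit $(10\Delta_2+7\Delta_3)/17$, while the P-ATO is $(\Delta_2+\Delta_3)/2$.

Without (1), take a PB design with $J=N=3$, enroll individual $j$ in period $j$, and let $(X_1,X_2,X_3)=(0,0,D_3)$ with $b^\circ=0$. The covariate absorbs $\Delta_3-\Delta_2$, and $\hat\beta_Z\to\Delta_2$.
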